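# The Lasserre hierarchy for the graph partitioning problem on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite relaxation of Wolkowicz and Zhao for partitioning a graph into $k$ sets of given sizes is the first level of the Lasserre hierarchy. We determine what the fixed levels of this hierarchy can prove when $k$ is fixed, the sizes are proportional to the number $n$ of nodes, and the edge weights are independent with a fixed bounded law. The answer is a variational constant $\Psi$ in the term of order $n^{3/2}$. No fixed level passes $\Psi$, level $\ell$ comes within $O(\sqrt{\log \ell/\ell})$ of it, and the true optimum stays a positive distance away. For equal sizes, no fixed level improves on the eigenvalue bound at this order. The main tool is a deterministic lifting theorem. Over finite alphabets with marginals bounded below, every well-conditioned correlation matrix with sufficiently small off-diagonal blocks extends to any prescribed level. The theorem also gives the asymptotic value of each fixed level for equipartition of random regular graphs of large degree.

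*MSC:* 90C22; 90C27; 05C80

*Keywords:* Graph partitioning; Semidefinite programming; Sums of squares; Random graphs

## 1. Introduction

In this paper we ask how good a semidefinite bound of fixed order can be for the general graph partitioning problem, GP, in which the sets have prescribed and possibly unequal sizes. Wolkowicz and Zhao [24] tested their relaxation on dense random graphs with randomly chosen sizes. They found gaps of roughly 2–15%, and they expected further inequalities to strengthen the bound. We find the limit of such strengthening, within the fixed levels of the Lasserre hierarchy, on large instances of this kind.

The main difficulty is to construct feasible points at high levels. We show that a first-level point with weak pairwise correlations and a well-conditioned covariance always extends. The barycenter computed in [24], applied to small groups of nodes, then lets us satisfy the size constraints exactly.

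### 1.1. Background

Let $A=(a_{ij})$ be the weighted adjacency matrix of a graph on $n$ nodes, and let $\bar m=(m_1,\dots,m_k)$ be positive integers with sum $n$. A partition gives node $i$ a label $X_i\in\{e_1,\dots,e_k\}\subset\mathbb R^k$. The problem is

$$
w_*=\min\Big\{\sum_{i<j}a_{ij}(1-X_i\cdot X_j):\ \sum_iX_i=\bar m\Big\}.\tag{GP}
$$

Eigenvalue bounds for GP were given by Donath and Hoffman [7] and by Rendl and Wolkowicz [21]. The relaxation of [24] is the first of the Lasserre bounds $w_1\le w_2\le\dots\le w_*$ [16]. Level $\ell$ uses moments of degree $2\ell$.

Sharp results on random instances have mostly concerned unbiased $\pm1$ variables. Montanari and Sen [19] showed that the first level essentially equals the eigenvalue bound. Javanmard, Montanari and Ricci-Tersenghi [12] gave cavity predictions for the first level in the presence of a planted bias. Degree four was treated by Kunisky and Bandeira [15] for Gaussian weights. Mohanty, Raghavendra and Xu [18] proved a general lifting theorem from degree two to degree four, which also applies to regular graphs.

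Kunisky [14] gave extensions to higher degree under additional incoherence conditions, and reached degree six for Gaussian weights. Ghosh, Jeronimo, Jones, Potechin and Rajendran [10] reached degree $n^{\Omega(1)}$ for Gaussian weights, using rotational invariance. In that setting their range of degrees is much larger than ours. The difficulties caused by exact size constraints are discussed in [13]. To our knowledge, no sharp result covering all fixed levels was known for GP on the random graph $G(n,1/2)$, even for two equal sets.

### 1.2. Outline

Let $\Delta\subset\mathbb R^k$ be the probability simplex and $e$ the vector of ones. For $x\in\Delta$ and positive semidefinite $K,K'$, put

$$
C(x)=\operatorname{Diag}(x)-xx^T,\qquad F(K,K')=\operatorname{tr}\,(K^{1/2}K'K^{1/2})^{1/2}.
$$

For a random $x\in\Delta$ with law $\nu$, put

$$
\mathcal G(\nu)=\max \mathbb E\,h\cdot x,\qquad \mathcal B(\nu)=\mathbb E\,F\big(C(x),\mathbb E\,C(x)\big).
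$$

The maximum is over all couplings of $x$ with $h\sim N(0,\mathbb E\,xx^T)$. Both functionals are weakly continuous. Define

$$
\Psi(p)=\max\{\mathcal G(\nu)+\mathcal B(\nu):\ \nu\text{ has mean }p\}.\tag{1.1}
$$

**Theorem 1.1.** *Fix $k\ge2$ and $p\in\Delta$ with positive entries, and let $\bar m/n\to p$. Let the $a_{ij}$, $i<j$, be independent with a fixed bounded law of mean $\mu$ and variance $\varsigma^2>0$. Define $v_\ell$ by*

$$
w_\ell=\tfrac{\mu}{2}\big(n^2-|\bar m|^2\big)-\varsigma\,n^{3/2}\,v_\ell,
$$

*and define $v_*$ from $w_*$ in the same way. For each fixed $\ell$, the following hold with probability tending to one.*

1. *$v_\ell\ge\Psi(p)-o(1)$.*
2. *If $\ell\ge2$, then $v_\ell\le\Psi(p)+C_0\sqrt{\log\ell/\ell}$, where $C_0$ depends only on $k$ and the law of the weights.*
3. *$v_*\le\Psi(p)-c(p)$ for some $c(p)>0$.*
4. *If $p=e/k$, then $\Psi(p)=1-1/k$ and $v_\ell=1-1/k+o(1)$.*

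A smaller $v_\ell$ means a better bound. Thus (1.1) is the exact limit of the hierarchy when first $n\to\infty$ and then $\ell\to\infty$. Every fixed level leaves a gap of order $n^{3/2}$, with a constant that does not vanish as the level grows.

Section 2 defines the relaxations. Section 3 proves the lifting theorem, Theorem 3.1, and adapts it to prescribed sizes. Section 4 proves parts 1 and 2 of Theorem 1.1. Section 5 proves parts 3 and 4 and treats random regular graphs. We conclude in Section 6.

## 2. The SDP relaxations

A function of $X$ has *degree at most $d$* if it is a sum of functions of at most $d$ labels each. A feasible point at level $\ell$ is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2\ell$ such that

$$
\tilde{\mathbb E}\,1=1,\qquad \tilde{\mathbb E}f^2\ge0\ \ (\deg f\le\ell),\qquad \tilde{\mathbb E}\Big[f\Big(\sum_iX_i-\bar m\Big)\Big]=0\ \ (\deg f<2\ell).
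$$

The bound $w_\ell$ is the least value of such a functional on the objective of GP.

For $\ell=1$ the moment matrices are exactly the feasible matrices of [24]. The identities $X_{ia}X_{ib}=0$, $a\ne b$, give the gangster constraint, and the linear equations give the minimal face. A nonnegative function of $\ell$ labels is a square, so level $\ell$ implies all the corresponding inequalities.

In the setting of Theorem 1.1, let $W_{ij}=(a_{ij}-\mu)/(\varsigma\sqrt n)$ for $i\ne j$, and $W_{ii}=0$. Then $\|W\|\to2$ in probability and in mean [1]. Put $\mathbf W=W\otimes I_k$. For $x\in\Delta^n$, and for a matrix $Y$ with $k\times k$ blocks $Y_{ij}$, write

$$
\mathcal H(x)=\frac1{2n}\sum_{i,j}W_{ij}\,x_i\cdot x_j,\qquad \mathcal H(Y)=\frac1{2n}\operatorname{tr}\mathbf WY.
$$

Expanding the objective gives

$$
v_\ell=\max_{\tilde{\mathbb E}}\tilde{\mathbb E}\,\mathcal H(X)-\frac{e^TWe}{2n},\tag{2.1}
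$$

and the last term tends to zero in probability. If $\tilde{\mathbb E}$ has means $x_i$ and covariance matrix $Y$, then

$$
\tilde{\mathbb E}\,\mathcal H(X)=\mathcal H(x)+\mathcal H(Y),\qquad Y\succeq0,\qquad Y_{ii}=C(x_i).\tag{2.2}
$$

These two terms will give $\mathcal G$ and $\mathcal B$. We write $\nu_x$ for the empirical law of $x_1,\dots,x_n$, and "whp" for "with probability tending to one".

We use the following properties of $F$; see [4]. The number $F(K,K')$ is the maximum of $\mathbb E\,\xi\cdot\xi'$ over centered random vectors with covariances $K$ and $K'$. The function $F$ is symmetric, jointly concave and homogeneous of degree one, hence superadditive. It is $\frac12$-Hölder on bounded sets. If $K,K'\succ0$, there is $M\succ0$ with

$$
MK'M=K,\qquad \operatorname{tr}MK'=\operatorname{tr}M^{-1}K=F(K,K').\tag{2.3}
$$

## 3. Geometry

This section is deterministic. Consider finitely many *sites* $i$, each carrying a finite probability space $(\Omega_i,\pi_i)$. Let $\sigma_i:\Omega_i\to H_i=\mathbb R^{|\Omega_i|-1}$ be such that $1$ and the coordinates of $\sigma_i$ form an orthonormal basis of $L^2(\pi_i)$. Put $H=\bigoplus_iH_i$.

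A polynomial on $H$ is *multilinear* if each monomial has degree at most one in each site. Every function on $\prod_i\Omega_i$ is a unique multilinear polynomial in $\sigma$. Those of degree at most $\ell$ are the sums of functions of at most $\ell$ sites.

**Theorem 3.1.** *For all $\ell,L\ge1$ there is $\varepsilon>0$ with the following property. Suppose that all atoms of all $\pi_i$ have mass at least $1/L$. Let $Z=I+\rho$ be a symmetric matrix on $H$ with*

$$
L^{-1}I\preceq Z\preceq LI,\qquad \rho_{ii}=0,\qquad \|\rho_{ij}\|\le\varepsilon .
$$

*Then there is a linear functional $\tilde{\mathbb E}$ on the functions on $\prod_i\Omega_i$ such that*

$$
\tilde{\mathbb E}\,1=1,\qquad \tilde{\mathbb E}\,\sigma=0,\qquad \tilde{\mathbb E}\,\sigma\sigma^T=Z,\qquad \tilde{\mathbb E}f^2\ge0\quad(\deg f\le\ell).
$$

The number of sites does not enter. For unbiased signs and $\ell=2$, a result of this form is in [18]. Sums over trees, and projection onto the polynomials annihilated by certain second derivatives, both appear in Kunisky's construction [14]. Here we encode the trees by a fixed-point equation and add one correction that works in every degree. Row and column norms, as used in operator space theory, control all the errors.

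### 3.1. Estimates for kernels

Give the polynomials on $H$ the Fischer inner product $\langle f,g\rangle=(f(\nabla)g)(0)$. Multiplication by a coordinate is adjoint to differentiation in that coordinate.

A *kernel* is a formal power series $G(s,t)$ in $s,t\in H$. We identify it with the operator $f\mapsto\langle G(s,\cdot),f\rangle$, compressed to polynomials of degree at most $d$. Thus $e^{s\cdot t}$ is the identity. For a series in $s$ alone, the operator norm is the Fischer norm of its truncation.

We write $G=O(\delta)$ if, for every $d$, the norm is at most $\delta$ times a constant depending only on $L$ and $d$. *Bounded* means $O(1)$. Only values of $d$ bounded in terms of $\ell$ will be needed.

The operator of a product $GG'$ is $\mathcal M(G\otimes G')\mathcal M^*$, where $\mathcal M$ is multiplication of polynomials. The adjoint $\mathcal M^*f(s,s')=f(s+s')$ has norm at most $2^{d/2}$. Hence the norm is submultiplicative up to a constant. Also, $G(s)=O(\delta)$ implies $G(s+t)=O(\delta)$.

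A family of kernels $(G_i)$ has

$$
\text{row norm }\Big\|\sum_iG_iG_i^*\Big\|^{1/2},\qquad \text{column norm }\Big\|\sum_iG_i^*G_i\Big\|^{1/2}.
$$

Both dominate $\max_i\|G_i\|$. The monomials in $s$ form a row-bounded family, and those in $t$ a column-bounded family.

Call a family *summable* if it is a sum of a bounded number of families $(G_iG_i')$, with $G$ row bounded and $G'$ column bounded. Vectors and matrices attached to sites are treated entry by entry. Since $\dim H_i<L$, this affects only constants.

**Lemma 3.2.**

(a) *Applying a scalar matrix $M$ to a family multiplies its row and column norms by at most $\|M\|$. Termwise multiplication by kernels that are uniformly $O(\delta)$ multiplies these norms by $O(\delta)$. In particular, summable families are row and column bounded.*

(b) *Let $z$ be summable. If $T_i=O(\delta)$ uniformly, then $\sum_iz_iT_i=O(\delta)$. In particular, $(\rho z)_i=O(\varepsilon)$ uniformly. If the columns of $M$ have Euclidean length $O(\delta)$, then $Mz$ has column norm $O(\delta)$.*

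(c) *If the rows of $M$ have length $O(\delta)$, and $G$ is row or column bounded, then $(MG)_i=O(\delta)$ uniformly.*

**Proof.** By the formula for products, we may replace them by tensor products. The two norms are the norms of the block row and the block column with entries $G_i$. The operations in (a) multiply these by a scalar matrix or by a block diagonal matrix. This proves (a), and (c) is the case of a matrix with one row.

For arbitrary operators $T_i$, the sum $\sum_iG_i\otimes G_i'\otimes T_i$ is the product of the block row $(G_i\otimes I\otimes I)$, the block diagonal matrix $(I\otimes I\otimes T_i)$, and the block column $(I\otimes G_i'\otimes I)$. Taking for $T_i$ a kernel, or the $i$th column of $M$, gives (b). □

### 3.2. Proof of the lifting theorem

Let $\Lambda_i(a)=\log\mathbb E_{\pi_i}e^{a\cdot\sigma_i}$ and $\psi_i(a)=\Lambda_i(a)-|a|^2/2$. The series $\psi_i$ starts in degree three. Its coefficients are bounded because $|\sigma_i|^2\le L$. Put $\tau_i(u)=\mathbb E_{\pi_i}[(u\cdot\sigma_i)\sigma_i\sigma_i^T]$.

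Expansion in the basis $1,\sigma_i$ shows that, on $\Omega_i$,

$$
e^{a\cdot\sigma_i-\Lambda_i(a)}=1+\nabla\Lambda_i(a)\cdot\sigma_i,\qquad \sigma_i\sigma_i^T=I+\tau_i(\sigma_i).
$$

Consequently

$$
\Lambda_i(a+a')-\Lambda_i(a)-\Lambda_i(a')=\log\big(1+\nabla\Lambda_i(a)\cdot\nabla\Lambda_i(a')\big),\tag{3.1}
$$

$$
\nabla^2\Lambda_i+\nabla\Lambda_i\nabla\Lambda_i^T=I+\tau_i(\nabla\Lambda_i).\tag{3.2}
$$

Define formal series in $t$, without constant terms, by

$$
a=Zt+\rho g,\qquad g_i=\nabla\psi_i(a_i),\qquad u=a+g=Z(t+g),\qquad q_i=u_iu_i^T.\tag{3.3}
$$

The first two equations determine $a$ degree by degree, and $u_i=\nabla\Lambda_i(a_i)$. By Lemma 3.2(a) and induction on the degree, all four families are row bounded when evaluated at $s$, and column bounded when evaluated at $t$.

On families of symmetric matrices $\gamma_i$ acting on $H_i$, define

$$
(B\gamma)_i=\sum_j\rho_{ij}\gamma_j\rho_{ji},\qquad \Gamma=B(I+B)^{-1}.
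$$

The operator $I+B$ is the compression of $\gamma\mapsto Z\gamma Z$ to block diagonal matrices. Its spectrum therefore lies in $[L^{-2},L^2]$, and $\Gamma$ is symmetric and bounded. Since $\sum_j\|\rho_{ij}\|^4=O(\varepsilon^2)$, the rows and columns of $B$, and hence of $\Gamma$, have length $O(\varepsilon)$.

Now put

$$
K=\tfrac12\,t\cdot Zt+\sum_i\psi_i(a_i)-\tfrac12\,g\cdot\rho g,\qquad R=\tfrac14\langle q,\Gamma q\rangle,\qquad \Phi=e^{K+R}.
$$

Differentiating and using (3.3) gives $\nabla K=u$. For multilinear $f$ we define

$$
\tilde{\mathbb E}f=(f(\nabla)\Phi)(0).\tag{3.4}
$$

Since $\log\Phi$ equals $\frac12t\cdot Zt$ up to terms of degree at least three, the moments of degree at most two are as required. It remains to prove positivity.

For new variables $y,y'\in H$, write $u=Z^{1/2}y$ and $u'=Z^{1/2}y'$, and form $q,q'$ as in (3.3). Let $\theta_i=u_i\cdot u_i'$ and $\lambda(\theta)=\log(1+\theta)-\theta$. Define

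$$
\mathcal E(y,y')=y\cdot y'+\sum_i\lambda(\theta_i)+\tfrac12\langle q,\Gamma q'\rangle,\qquad P=e^{\mathcal E}.
$$

These kernels are bounded by Lemma 3.2. The operator $P$ is symmetric and preserves degree. Finally, let $y(s)=Z^{-1/2}u(s)$, with $u(s)$ from (3.3).

**Lemma 3.3.** $\ \dfrac{\Phi(s+t)}{\Phi(s)\Phi(t)}=P(y(s),y(t))+O(\varepsilon)$.

**Proof.** Use no prime, one prime and two primes for evaluation at $s$, $t$ and $s+t$. Put $z=g''-g-g'$ and $b=a''-a-a'=\rho z$.

Call a monomial in $a_i,a_i',b_i$ *mixed* if it has degree at least two and is neither a monomial in $a_i$ alone nor one in $a_i'$ alone. If $b$ is both row and column bounded, every mixed monomial gives a summable family. All monomials of

$$
z_i=\nabla\psi_i(a_i+a_i'+b_i)-\nabla\psi_i(a_i)-\nabla\psi_i(a_i')
$$

are mixed. Moreover, the terms of $z$ of a given total degree in $(s,t)$ involve only terms of $b$ of lower degree. By induction, $z$ is summable and $b$ is row and column bounded. Lemma 3.2(b) then gives $b_i=O(\varepsilon)$.

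Every monomial of

$$
\psi_i(a_i+a_i'+b_i)-\psi_i(a_i+a_i')-(g_i+g_i')\cdot b_i
$$

is an entry of $b_i$ times a mixed monomial. The sum of these expressions over $i$ is therefore $O(\varepsilon)$. So is $z\cdot b$. Hence

$$
K''-K-K'=s\cdot Zt-g\cdot\rho g'+\sum_i\big[\psi_i(a_i+a_i')-\psi_i(a_i)-\psi_i(a_i')\big]+O(\varepsilon).
$$

From (3.3) one checks that

$$
s\cdot Zt-g\cdot\rho g'-a\cdot a'=u\cdot Z^{-1}u'-u\cdot u'.
$$

Together with (3.1), this gives

$$
K''-K-K'=u\cdot Z^{-1}u'+\sum_i\lambda(u_i\cdot u_i')+O(\varepsilon).
$$

Next, $u''=u+u'+Zz$, so $\tilde q=q''-q-q'$ is summable. By Lemma 3.2(c), the families $\Gamma q$, $\Gamma q'$ and $\Gamma\tilde q$ are uniformly $O(\varepsilon)$. Thus

$$
R''-R-R'=\tfrac12\langle q,\Gamma q'\rangle+O(\varepsilon).
$$

Add the last two formulas. Their main terms are bounded, so we may exponentiate. □

**Lemma 3.4.** *We have $P^2=P+O(\varepsilon)$ as operators. Moreover, $P$ fixes $f(Z^{-1/2}y)$ for every multilinear $f$.*

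**Proof.** Let $D_i=(Z^{1/2}\nabla_y)_i$, and let $\mathcal D$ send $f$ to the family $(D_iD_i^Tf)_i$. Its adjoint sends a family $(f_i)$ to $\sum_i\langle q_i,f_i\rangle$.

Put $\gamma=\Gamma q'$. This family is column bounded and uniformly $O(\varepsilon)$. Since $\theta_i^2=\langle q_i,q_i'\rangle$,

$$
\mathcal E_1:=\mathcal E-y\cdot y'=\sum_i\Big\langle q_i,\ \frac{\lambda(\theta_i)}{\theta_i^2}\,q_i'+\frac{\gamma_i}{2}\Big\rangle .
$$

The family in the second slot is column bounded. Multiplying it by the bounded kernel $e^{y\cdot y'}(e^{\mathcal E_1}-1)/\mathcal E_1$ shows that $P=I+\mathcal D^*\mathcal S$ for a bounded operator $\mathcal S$. By symmetry,

$$
P=I+\mathcal S^*\mathcal D.\tag{3.5}
$$

The second assertion follows, because $\mathcal D$ annihilates $f(Z^{-1/2}y)$ for multilinear $f$. For the first, (3.5) shows that it suffices to prove $\mathcal DP=O(\varepsilon)$.

We have $D_i\mathcal E=u_i'/(1+\theta_i)+r_i$, where

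$$
r_i=\gamma_iu_i+\sum_j\rho_{ij}\Big(\gamma_ju_j-\frac{\theta_j}{1+\theta_j}\,u_j'\Big).
$$

The family in parentheses is summable. So $r$ is column bounded and uniformly $O(\varepsilon)$. Since $(I+B)\gamma=Bq'$, a second differentiation gives

$$
D_iD_i^T\mathcal E=-\frac{q_i'}{(1+\theta_i)^2}+(B\zeta)_i,\qquad \zeta_j=\Big(1-\frac1{(1+\theta_j)^2}\Big)q_j'.
$$

The family $\zeta$ is summable, since each of its terms contains a factor $\theta_j$. This cancellation is the purpose of $\Gamma$. Now

$$
D_iD_i^TP=P(y,y')\Big[\frac{r_iu_i'^T+u_i'r_i^T}{1+\theta_i}+r_ir_i^T+(B\zeta)_i\Big].
$$

By Lemma 3.2(a) and (b), this family has column norm $O(\varepsilon)$. That column norm is the norm of $\mathcal DP$. □

The polynomial $\Theta_i(\sigma)=I+\tau_i(\sigma_i)-\sigma_i\sigma_i^T$ vanishes on $\Omega_i$. The next lemma says that $\Phi$ almost respects these equations.

**Lemma 3.5.** *For a nonempty set $S$ of at most $\ell$ sites, let $\Theta_S=\Phi^{-1}\big(\bigotimes_{i\in S}\Theta_i(\nabla)\big)\Phi$. Then $\Theta_S(s)=O(\varepsilon)$ uniformly in $S$, with constants that may also depend on $\ell$.*

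**Proof.** Evaluate all series at $s$, and let a dot denote differentiation along a unit vector $\xi\in H_j$. Then

$$
\dot a=Z\xi+\rho\,\big(\nabla^2\psi_i(a_i)\dot a_i\big)_i .
$$

The constant family $Z\xi$ is column bounded, so $\dot a$ is column bounded by induction on the degree. The family $\nabla^2\psi_i(a_i)$ is row bounded, so the family in parentheses is summable. It follows that $\dot a_i=\delta_{ij}\xi+O(\varepsilon)$.

Therefore $\dot u$ is column bounded, and

$$
\dot u_i=\delta_{ij}\nabla^2\Lambda_i(a_i)\xi+O(\varepsilon),\qquad \dot R=\sum_i\dot u_i^T(\Gamma q)_iu_i=O(\varepsilon).
$$

Thus

$$
\nabla_i\log\Phi=u_i+O(\varepsilon),\qquad \nabla_i\nabla_j^T\log\Phi=\delta_{ij}\nabla^2\Lambda_i(a_i)+O(\varepsilon).
$$

Differentiation in one coordinate is a bounded operation in each degree. So every derivative of $\log\Phi$ of bounded order that involves two distinct sites is $O(\varepsilon)$.

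By the Leibniz rule, $\Theta_S$ is a polynomial in derivatives of $\log\Phi$, all of them bounded. Discarding those that involve two sites leaves

$$
\bigotimes_{i\in S}\big(I+\tau_i(u_i)-u_iu_i^T-\nabla^2\Lambda_i(a_i)\big)+O(\varepsilon).
$$

Each factor is zero by (3.2). □

**Proof of Theorem 3.1.** Let $\chi_s=\prod_i(1+s_i\cdot\sigma_i)$. Write $\equiv$ for equality modulo the ideal of monomials that are not multilinear in $s$ or not multilinear in $t$. The multilinear polynomial in $\sigma$ representing $\chi_s\chi_t$ is

$$
\prod_i\big[(1+s_i\cdot\sigma_i)(1+t_i\cdot\sigma_i)+s_i^T\Theta_it_i\big]\equiv e^{(s+t)\cdot\sigma}\prod_i(1+s_i^T\Theta_it_i).
$$

By (3.4),

$$
\frac{\tilde{\mathbb E}\,\chi_s\chi_t}{\Phi(s)\Phi(t)}\equiv\frac{\Phi(s+t)}{\Phi(s)\Phi(t)}\Big(1+\sum_{S\ne\emptyset}\Big\langle\bigotimes_{i\in S}s_it_i^T,\ \Theta_S(s+t)\Big\rangle\Big).\tag{3.6}
$$

In degree at most $\ell$ in each variable, only sets with $|S|\le\ell$ contribute. Apply Lemma 3.2(b) to families indexed by these sets. By Lemma 3.5, the sum in (3.6) is $O(\varepsilon)$.

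Let $\mathcal C$ be the operator $f\mapsto f(y(s))$. Its kernel is $e^{y(s)\cdot t}$, so it is bounded. By Lemma 3.3, the right side of (3.6) is $\mathcal CP\mathcal C^*+O(\varepsilon)$.

By triangularity in the degree, every function $f$ of degree at most $\ell$ can be written as $f=\langle\hat f(s),\chi_s/\Phi(s)\rangle$, with $\hat f$ multilinear of degree at most $\ell$. Pairing with $\hat f(s)\hat f(t)$ annihilates the ideal above. With $c=\mathcal C^*\hat f$, Lemma 3.4 therefore gives

$$
\tilde{\mathbb E}f^2=\|Pc\|^2+O(\varepsilon)\|\hat f\|^2.\tag{3.7}
$$

Let $\hat f_d$ be the part of $\hat f$ of degree $d$, and let $\varphi(y)=\hat f_d(Z^{-1/2}y)$. Then $P\varphi=\varphi$ and $\|\varphi\|=O(\|\hat f_d\|)$. Also, $\mathcal C\varphi$ equals $\hat f_d$ plus terms of higher degree. The identity $\langle Pc,\varphi\rangle=\langle\hat f,\mathcal C\varphi\rangle$ now yields

$$
\|\hat f_d\|=O\Big(\|Pc\|+\sum_{d'>d}\|\hat f_{d'}\|\Big).
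$$

Downward induction on $d$ gives $\|\hat f\|=O(\|Pc\|)$. Hence (3.7) is nonnegative when $\varepsilon$ is small in terms of $\ell$ and $L$. □

### 3.3. Prescribed sizes

The size constraints make every feasible covariance singular, so Theorem 3.1 cannot be applied with nodes as sites. We use groups of nodes of fixed composition instead. Define

$$
\mathcal Y(x,L,\varepsilon)=\{Y:\ 0\preceq Y\preceq LI,\quad Y_{ii}\preceq C(x_i),\quad \|Y_{ij}\|\le\varepsilon\ \ (i\ne j)\}.
$$

**Theorem 3.6.** *Let $\mathcal X\subset\Delta$ be a finite set of rational points with positive entries. Let $\ell,L\ge1$ and $0<\delta<1$. There is $\varepsilon>0$ such that the following holds for all large $n$. Suppose that*

- *$W$ is symmetric, with $\|W\|\le3$ and $|W_{ij}|\le\varepsilon$;*
- *$x\in\mathcal X^n$, with $(1-\delta)\sum_ix_i\le\bar m$ entrywise;*
- *$Y\in\mathcal Y(x,L,\varepsilon)$.*

*Then some feasible point at level $\ell$ satisfies*

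$$
\tilde{\mathbb E}\,\mathcal H(X)\ge\mathcal H(x)+\mathcal H(Y)-O(\sqrt\delta),
$$

*where the implied constant depends only on $k$.*

**Proof.** Choose $N\ge1/\delta$ so that $N\mathcal X$ is integral. For each $\xi\in\mathcal X$, form as many disjoint groups of $N$ nodes with $x_i=\xi$ as possible, using at most a fraction $1-\delta$ of those nodes. For such a group $b$, let $\Omega_b$ consist of its labelings with exactly $N\xi_a$ labels equal to $e_a$, for each $a$. Let $\pi_b$ be uniform.

At most $\delta n+O(1)$ nodes remain. Give them fixed labels that complete the sizes to $\bar m$. This is possible by the hypothesis on $x$. Every point of $\prod_b\Omega_b$ is now a feasible partition.

By the barycenter formula [24, Theorem 3.1], the labels in $b$ have mean $\xi$ and covariance

$$
\Sigma_b=\frac N{N-1}\Big(I-\frac{ee^T}N\Big)\otimes C(\xi).
$$

Let $\Pi$ be the projection that acts as $(I-ee^T/N)\otimes I$ on each group and as zero on the remaining nodes. The matrix $C(\xi)$ is positive definite on $e^\perp$, and all blocks of $Y$ are supported on $e^\perp$. So, for small $\varepsilon$,

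$$
(\Pi Y\Pi)_{bb}\preceq\Big(1+\frac1{2N}\Big)\Big(1-\frac1N\Big)\Sigma_b\preceq\Big(1-\frac1{2N}\Big)\Sigma_b.
$$

Obtain $Y'$ from $\Pi Y\Pi$ by replacing these diagonal blocks by $\Sigma_b$. Then $Y'\succeq\frac1{2N}\bigoplus_b\Sigma_b$, the two sides have the same range, and $\|Y'\|\le L+2$.

Write $(X_i-\xi)_{i\in b}=S_b\sigma_b$, so that $S_bS_b^T=\Sigma_b$. For $b\ne b'$ put $\rho_{bb'}=S_b^+Y'_{bb'}(S_{b'}^+)^T$, where $+$ denotes the pseudoinverse. The spectrum of $I+\rho$ lies between positive constants depending only on $\mathcal X,N,L$. The blocks of $\rho$ tend to zero uniformly with $\varepsilon$.

Theorem 3.1 now gives a functional with covariance $Y'$. It is feasible at level $\ell$, because a function of $\ell$ nodes depends on at most $\ell$ groups and the size equations hold identically.

Its means differ from $x$ at no more than $\delta n+O(1)$ nodes. This changes $\mathcal H(x)$ by $O(\sqrt\delta)$. Further,

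$$
\operatorname{tr}Y\le n,\qquad \operatorname{tr}(I-\Pi)Y\le(\delta+1/N+k\varepsilon)n+O(1).
$$

For $\varepsilon\le\delta$, the Cauchy–Schwarz inequality gives $\mathcal H(\Pi Y\Pi)=\mathcal H(Y)+O(\sqrt\delta)$. Finally, $\mathcal H(Y')=\mathcal H(\Pi Y\Pi)+O(N\varepsilon)$, and we may take $\varepsilon\le\delta/N$. □

## 4. The final bound

We return to the random matrix $W$ of Section 2 and treat the two terms of (2.2) in turn.

### 4.1. The means

A GOE matrix is a symmetric Gaussian matrix with independent centered entries, of variance $1/n$ above the diagonal and $2/n$ on it.

**Lemma 4.1.** *For deterministic nonempty sets $S_n\subset\Delta^n$, the quantity $\sup_{S_n}\mathcal H$ differs from its expectation by $o(1)$ in probability. This also holds when $W$ is replaced by a GOE matrix, and the two expectations differ by $o(1)$.*

**Proof.** The Efron–Stein inequality bounds both variances by $O(1/n)$. For the expectations we use Lindeberg's method, as in [19]. Replace $S_n$ by an $\eta$-net in the maximum norm, of size at most $e^{c(\eta)n}$. The expected error is $O(\eta)$.

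Next replace the maximum by $(\beta n)^{-1}\log\sum e^{\beta n\mathcal H}$, with error at most $c(\eta)/\beta$. The third derivative of this function in any $W_{ij}$ is $O(\beta^2/n)$. Exchanging the off-diagonal entries one at a time costs $O(\beta^2n^{-1/2})$, and the diagonal costs $O(n^{-1/2})$. Let $n\to\infty$, then $\beta\to\infty$, then $\eta\to0$. □

**Lemma 4.2.** *Whp, $\mathcal H(x)\le\mathcal G(\nu_x)+o(1)$ for all $x\in\Delta^n$.*

**Proof.** First let $W$ be a GOE matrix. Put $Q_x=\frac1n\sum_ix_ix_i^T$ and $\mathcal H'(x)=\frac1n\sum_ig_i\cdot Q_x^{1/2}x_i$, where the $g_i$ are independent standard Gaussian vectors. With $Q_{xy}=\frac1n\sum_ix_iy_i^T$, direct calculation gives

$$
\mathbb E(\mathcal H'(x)-\mathcal H'(y))^2-\mathbb E(\mathcal H(x)-\mathcal H(y))^2=\frac{\|Q_x-Q_y\|_F^2+2\|Q_{xy}-Q_x^{1/2}Q_y^{1/2}\|_F^2}{2n}\ge0.
$$

The Sudakov–Fernique inequality gives $\mathbb E\sup_S\mathcal H\le\mathbb E\sup_S\mathcal H'$ for every $S$. The empirical law of the $g_i$ converges to $N(0,I)$ in quadratic Wasserstein distance. So $\mathcal H'(x)\le\mathcal G(\nu_x)+o(1)$, with an error that is uniform in $x$ and tends to zero in mean.

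Apply this and Lemma 4.1 to the sets $\{x:\mathcal G(\nu_x)\le c\}$, with $c$ in an arbitrarily fine finite grid in $[0,1]$. □

We do not claim that the bound in Lemma 4.2 is attained for every law. Instead, an averaging step produces a law whose contribution is attainable, and $\mathcal B$ makes up for any loss.

Let $h\sim N(0,Q)$, and let $x=f(h)\in\Delta$ satisfy $\mathbb E\,xx^T=Q$. Starting from $h^0=0$, define a Gaussian martingale $h^0,h^1,\dots$, closed by $h$, through

$$
x^t=\mathbb E[x\mid h^t],\qquad R_{t+1}=\operatorname{Cov}(h^{t+1})=\mathbb E\,x^t(x^t)^T,\qquad R_0=0.\tag{4.1}
$$

This is possible because conditional Jensen gives $R_t\preceq R_{t+1}\preceq Q$ by induction.

Let $h^\infty,x^\infty$ be the $L^2$ limits, and put $K=\operatorname{Cov}(x\mid h^\infty)$. The vector $h-h^\infty$ is independent of $h^\infty$ and has covariance $Q-\lim R_t=\mathbb EK$. Therefore

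$$
\mathbb E\,h\cdot x\le\mathbb E\,h^\infty\cdot x^\infty+\mathbb E\,F(K,\mathbb EK).\tag{4.2}
$$

Also $C(x^\infty)=\mathbb E[C(x)\mid h^\infty]+K$. Concavity and superadditivity of $F$ give

$$
\mathcal B(\operatorname{law}x^\infty)\ge\mathcal B(\operatorname{law}x)+\mathbb E\,F(K,\mathbb EK).\tag{4.3}
$$

A message-passing stage followed by a separate stage for fluctuations is also used in spin glass optimization [22].

**Lemma 4.3.** *For every $\eta>0$, whp there is $x\in\Delta^n$ with $|\frac1n\sum_ix_i-p|\le\eta$ and $\mathcal H(x)+\mathcal B(\nu_x)\ge\Psi(p)-\eta$.*

**Proof.** Let $g$ be a standard Gaussian vector. Pairs $(g,\tilde f(g))$, where $\tilde f:\mathbb R^k\to\Delta$ is smooth and Lipschitz and takes every vertex as a value, are weakly dense among all couplings of $g$ with a random point of $\Delta$. For such a pair, $Q=\mathbb E\tilde f\tilde f^T$ is nonsingular. Put $h=Q^{1/2}g$ and $x=f(h)=\tilde f(g)$.

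We can thus make $\mathbb Ex$ arbitrarily close to $p$, and $\mathbb E\,h\cdot x+\mathcal B(\operatorname{law}x)$ arbitrarily close to $\Psi(p)$. By (4.2) and (4.3), we may choose $f$ and a finite $t\ge1$ with

$$
|\mathbb Ex^t-p|<\eta/2,\qquad \mathbb E\,h^t\cdot x^t+\mathcal B(\operatorname{law}x^t)>\Psi(p)-\eta/2.
$$

Write $x^j=f_j(h^j)$. Each $f_j$ is a Gaussian average of $f$. So it is smooth and Lipschitz, and its mean Jacobian $J=\mathbb E\,Df_j(h^j)$ does not depend on $j$. For a GOE matrix $W$, define $n\times k$ matrices by

$$
\mathbf x^j=f_j(\mathbf h^j),\qquad \mathbf h^{j+1}=W\mathbf x^j-\mathbf x^{j-1}J^T,\qquad \mathbf h^0=\mathbf x^{-1}=0,
$$

where $f_j$ acts on rows.

We use the state evolution theorem [11,9]. It states that the joint empirical law of the rows of finitely many $\mathbf h^j$ converges in probability, with second moments, to the centered Gaussian law determined by

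$$
\mathbb E\,h^{i+1}(h^{j+1})^T=\mathbb E\,f_i(h^i)f_j(h^j)^T.
$$

(Singular covariances are covered by adding small independent Gaussian noise to each $\mathbf x^j$ and letting it tend to zero.) The martingale (4.1) satisfies this recursion.

Hence $\nu_{\mathbf x^t}$ tends to the law of $x^t$. Gaussian integration by parts gives

$$
2\mathcal H(\mathbf x^t)\to\mathbb E\,x^t\cdot h^{t+1}+\mathbb E\,x^t\cdot Jx^{t-1}=2\operatorname{tr}JR_t=2\,\mathbb E\,h^t\cdot x^t.
$$

To pass to the original $W$, apply Lemma 4.1 to the set of $x$ whose average is within $\eta$ of $p$ and which satisfy $\mathcal B(\nu_x)\ge\mathcal B(\operatorname{law}x^t)-\eta/4$. □

### 4.2. The covariances

The means $x$ depend on $W$, so we need estimates that hold for all $x$ simultaneously. Let $\phi(W)$ be the maximum of $\mathcal H(Y)$ over a deterministic compact set on which $\|Y\|_F\le\kappa n$. This is a convex $O(\kappa n^{-1/2})$-Lipschitz function of the bounded independent weights. Talagrand's inequality [23] gives

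$$
\Pr\big(|\phi-\operatorname{median}\phi|>r\big)\le4\exp(-c\,r^2n/\kappa^2),\tag{4.4}
$$

where $c>0$ depends only on $k$ and the law of the weights.

**Lemma 4.4.** *Let $\mathcal X\subset\Delta$ be a finite set of points with positive entries, and let $\eta>0$. There is $L$ such that, for every fixed $\varepsilon>0$, whp every $x\in\mathcal X^n$ admits $Y\in\mathcal Y(x,L,\varepsilon)$ with $\mathcal H(Y)\ge\mathcal B(\nu_x)-\eta$.*

**Proof.** On $\mathcal Y(x,L,\varepsilon)$ we may take $\kappa=L\sqrt{k/n}$. For fixed $r$, the bound (4.4) is then $e^{-\Omega(n^2)}$, which allows a union bound over $\mathcal X^n$. It is therefore enough to reach $\mathcal B(\nu_x)-\eta/2$ whp for each deterministic $x$, with uniform estimates.

Work on $e^\perp$ in each block. Put $C_i=C(x_i)$, and let a bar denote the average over $i$. By (2.3), choose $M_i\succ0$ with $M_i\bar CM_i=C_i$. Let $M=\bigoplus_iM_i$, and let $\bar M$ and $\bar C$ act blockwise. Define

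$$
U_{-1}=0,\qquad U_0=M,\qquad U_{t+1}=M(\mathbf WU_t-\bar MU_{t-1}),
$$

$$
Y=\frac1T\sum_{s,t=0}^{T-1}U_s\bar CU_t^T\succeq0 .
$$

When $\|W\|\le3$, we have $\|Y\|\le L$ for some $L=L(\mathcal X,T)$.

Consider a product $V$ of $r$ factors $\mathbf W$ and bounded deterministic block diagonal matrices. For $i\ne j$, expand $\mathbb E\|V_{ij}\|_F^4$ over quadruples of walks from $i$ to $j$. In a nonzero term every edge is used at least twice. If the union of the walks is a tree, each edge on its path from $i$ to $j$ is used at least four times. So, whether or not it is a tree, the union has at most $2r$ vertices, two of them fixed. Hence

$$
\mathbb E\|V_{ij}\|_F^4=O(n^{-2}).\tag{4.5}
$$

For diagonal blocks we use the count in the proof of Wigner's theorem [1]. Up to $o(1)$ in mean square, $V_{ii}$ is the sum over noncrossing pairings of the factors $\mathbf W$. A pairing is evaluated by repeatedly replacing an innermost pair $\mathbf WD\mathbf W$ by $\bar D$.

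In this calculation $U_t$ acts as $M\mathbf WM\cdots\mathbf WM$, with $t$ factors $\mathbf W$ and with pairs among them forbidden. Indeed, by induction, a new factor $\mathbf W$ on the left can pair within $U_t$ only with the first factor, and the recursion subtracts that term. In $U_s\bar CU_t^T$ only the fully nested pairing remains. Since $M_j\bar CM_j$ averages to $\bar C$,

$$
(U_s\bar CU_t^T)_{ii}=\delta_{st}C_i+o(1).
$$

Now $\mathbf WU_s=M^{-1}U_{s+1}+\bar MU_{s-1}$. With (2.3), this gives

$$
Y_{ii}=C_i+o(1),\qquad \mathcal H(Y)=(1-1/T)\,\mathcal B(\nu_x)+o(1).
$$

By this and (4.5), whp only $o(n)$ nodes $i$ have $Y_{ii}\not\preceq(1+1/T)C_i$, or have $\|Y_{ij}\|>\varepsilon$ for some $j\ne i$. Set their rows and columns to zero. As $\|Y\|\le L$, this changes $\mathcal H(Y)$ by $o(1)$. Divide the result by $1+1/T$. Since $\mathcal B\le1$, any $T>4/\eta$ suffices. □

**Lemma 4.5.** *Fix $0<\eta\le3/4$. Whp, for all $x\in\Delta^n$ and all $Y\succeq0$ with $Y_{ii}=C(x_i)$,*

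$$
\mathcal H(Y)\le\mathcal B(\nu_x)+O\Big(\big(\eta+\|Y\|_F/n\big)\sqrt{\log(1/\eta)}\Big).
$$

*The implied constant depends only on $k$ and the law of the weights.*

**Proof.** We use the sharp matrix concentration theorems of [2,5], together with Lehner's formula [17]. They give the following statement. For deterministic symmetric $D$ and $M\succ0$ of order $kn$, whp

$$
\lambda_{\max}(D+\mathbf W)\le\lambda_{\max}\big(D+M^{-1}+\mathbb E\,\mathbf WM\mathbf W\big)+o(1).\tag{4.6}
$$

The bounds on the error and on the failure probability do not depend on $D$ or $M$.

Choose $\mathcal X\subset\Delta$ of size $O(\eta^{-2k})$ so that every matrix $C(\xi)$, $\xi\in\Delta$, is within $\eta^2$ of $C(\xi')$ for some $\xi'\in\mathcal X$. Fix $x'\in\mathcal X^n$, put $K_i=C(x_i')+\eta^2I$, and choose $M_i\succ0$ with $M_i\bar KM_i=K_i$.

Since $\mathbb E\,\mathbf WM\mathbf W\preceq\bar M$, inequality (4.6) with $D=-M^{-1}-\bar M$ gives $\mathbf W\preceq M^{-1}+\bar M+o(1)I$. By (2.3), whp

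$$
\mathcal H(Y)\le\frac1n\sum_iF(K_i,\bar K)+o(1)\quad\text{whenever }Y\succeq0,\ Y_{ii}\preceq K_i.
$$

This bounds the median of the maximum over those $Y$ that also satisfy $\|Y\|_F\le\kappa n$. Apply (4.4) with $r$ a large multiple of $\kappa\sqrt{\log(1/\eta)}$. Take a union bound over $x'\in\mathcal X^n$ and over the multiples $\kappa$ of $\eta$ in $(0,2]$.

Finally, let $x,Y$ be as in the statement. Then $\|Y\|_F\le n$, and some $x'$ has $C(x_i)\preceq K_i\preceq C(x_i)+2\eta^2I$ for all $i$. By Hölder continuity, $\frac1n\sum_iF(K_i,\bar K)=\mathcal B(\nu_x)+O(\eta)$. □

### 4.3. Proof of Theorem 1.1, parts 1 and 2

For part 1, fix a small $\eta>0$ and take $x$ from Lemma 4.3. Round each $x_i$ to a fixed finite set $\mathcal X$ of rational points with positive entries. Choose $\mathcal X$ fine enough that the average of the $x_i$, and the value $\mathcal H(x)+\mathcal B(\nu_x)$, change by at most $\eta$. With $\delta=3\eta/\min_ap_a$, we then have $(1-\delta)\sum_ix_i\le\bar m$ for large $n$.

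Take $L$ from Lemma 4.4, and then $\varepsilon$ from Theorem 3.6. These two results and (2.1) give, whp,

$$
v_\ell\ge\Psi(p)-3\eta-O(\sqrt\delta)-o(1).
$$

Since $\eta$ is arbitrary, part 1 follows.

For part 2 we use the conditioning argument of [3,20]. A feasible point at level $\ell$ defines a true distribution on the labels of any $\ell$ nodes. Choose $i_0,\dots,i_{\ell-1}$ independently and uniformly. By the chain rule for mutual information, some $0\le t\le\ell-2$ satisfies

$$
\mathbb E\,I(X_{i_0};X_{i_{t+1}}\mid X_{i_1},\dots,X_{i_t})\le\frac{\log k}{\ell-1}.
$$

Condition on these $t$ nodes and their labels. This expresses $\tilde{\mathbb E}\,\mathcal H(X)$ as an average of values $\mathcal H(x)+\mathcal H(Y)$, where $(x,Y)$ is as in (2.2) and $\sum_ix_i=\bar m$. By Pinsker's inequality, the average of $\|Y\|_F^2/n^2$ is at most $2\log k/(\ell-1)$.

Apply Lemma 4.2, and Lemma 4.5 with $\eta=\ell^{-1/2}$. We obtain

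$$
v_\ell\le\Psi(\bar m/n)+O\big(\sqrt{\log\ell/\ell}\big)+o(1).
$$

Compactness of the set of laws on $\Delta$ gives $\limsup\Psi(\bar m/n)\le\Psi(p)$. □

## 5. Comparison with the optimum and the eigenvalue bound

**Proof of Theorem 1.1, part 3.** Let $\nu_p=\sum_ap_a\delta_{e_a}$. Lemma 4.2 gives $v_*\le\mathcal G(\nu_p)+o(1)$. So we must show that $\mathcal G(\nu_p)<\Psi(p)$.

Here $Q=\operatorname{Diag}(p)$. By transport duality, an optimal coupling takes $x=e_a$, where $a$ maximizes $h_a+\beta_a$ for suitable constants $\beta_a$. Apply the construction (4.1) to this pair. By (4.3), it suffices to prove that (4.2) is strict.

For small $\theta>0$, split $h=h'+h''$ into independent Gaussian parts with $\operatorname{Cov}(h'')=\theta C(p)$. Fix $a\ne b$. With probability $\Omega(\sqrt\theta)$, the numbers $h_a'+\beta_a$ and $h_b'+\beta_b$ are within $\sqrt\theta$ of each other and exceed all the others by at least one. On this event, both labels have conditional probability bounded below. Since $C(\xi)=\sum_{a<b}\xi_a\xi_b(e_a-e_b)(e_a-e_b)^T$, we get

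$$
\mathbb E\operatorname{Cov}(x\mid h')\succeq\Omega(\sqrt\theta)\,C(p)\succeq\theta C(p)
$$

for a sufficiently small fixed $\theta$.

We have $Q-R_{t+1}=\mathbb E\operatorname{Cov}(x\mid h^t)$. Conditioning on less information increases the mean conditional covariance. Induction therefore gives $Q-R_t\succeq\theta C(p)$ for all $t$. Hence $\mathbb EK$ is positive definite on $e^\perp$.

Condition on a value of $h^\infty$ for which $K\ne0$. The vector $x-x^\infty$ is bounded and not identically zero, so it is not a linear function of the Gaussian vector $h-h^\infty$. Its linear regression on that vector has covariance $K'\preceq K$ with $K'\ne K$. The conditional mean of $(h-h^\infty)\cdot(x-x^\infty)$ is then at most $F(K',\mathbb EK)<F(K,\mathbb EK)$. Thus (4.2) is strict. □

The next result shows that constant means, as at the barycenter, are optimal in (1.1) exactly when the proportions are equal.

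**Lemma 5.1.** *With $\tilde p=p-e/k$,*

$$
1-|p|^2\le\Psi(p)\le1-|p|^2+\tfrac12|\tilde p|^2.
$$

*The first inequality is strict if $p$ has positive entries and $\tilde p\ne0$.*

**Proof.** The constant $x=p$ gives the lower bound. In any coupling, we may enlarge the probability space and write $h=gp+h'$, where $g\sim N(0,1)$ and $h'\sim N(0,\operatorname{Cov}x)$ are independent. Let $r^2=\mathbb E|x-p-h'|^2$. Then

$$
\mathbb E\,g\,p\cdot x\le|\tilde p|\,r,\qquad \mathbb E\,h'\cdot x=\operatorname{tr}\operatorname{Cov}x-\tfrac12r^2,\qquad \mathcal B(\nu)\le\operatorname{tr}\mathbb E\,C(x).
$$

The two traces sum to $1-|p|^2$. Maximizing over $r$ gives the upper bound.

For strictness take $x=p+\theta\operatorname{sign}(g)\tilde p$ with small $\theta>0$. Then $\mathcal G\ge\theta|\tilde p|^2\,\mathbb E|g|$. The value of $\mathcal B$ is a smooth even function of $\theta$, so it changes by $O(\theta^2)$. □

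**Proof of Theorem 1.1, part 4.** Lemma 5.1 gives $\Psi(e/k)=1-1/k$. For any feasible point, the matrix with entries

$$
\tilde{\mathbb E}\,X_i\cdot X_j-1/k=\tilde{\mathbb E}\,(X_i-e/k)\cdot(X_j-e/k)
$$

is positive semidefinite with trace $n(1-1/k)$. This gives the eigenvalue bound

$$
\tilde{\mathbb E}\,\mathcal H(X)\le\frac{\lambda_{\max}(W)}2\Big(1-\frac1k\Big)+\frac{e^TWe}{2kn}.\tag{5.1}
$$

Its right side tends to $1-1/k$, and part 1 gives the reverse inequality. □

Because Section 3 is deterministic, it also applies to sparse graphs.

**Theorem 5.2.** *Fix $k\ge2$, $\ell\ge1$ and $\eta>0$. For every sufficiently large fixed $d$, the level-$\ell$ bound for partitioning a uniformly random $d$-regular graph into $k$ equal sets satisfies, whp,*

$$
\Big(1-\frac1k\Big)\Big(\frac d2-\sqrt d\Big)\le\frac{w_\ell}n\le\Big(1-\frac1k\Big)\Big(\frac d2-(1-\eta)\sqrt d\Big).
$$

**Proof.** Put $W=(A-\frac dnee^T)/\sqrt d$. The objective of GP becomes $\frac{nd}2(1-\frac1k)-n\sqrt d\,\mathcal H(X)$. We have $We=0$ and $|W_{ij}|\le d^{-1/2}$. By Friedman's theorem [8], whp the nontrivial eigenvalues of $A$ have absolute value at most $2\sqrt{d-1}+o(1)$. So $\|W\|\le2$, and (5.1) gives the first inequality.

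For the second, let $U_{-1}=0$, $U_0=I$ and $U_{t+1}=WU_t-U_{t-1}$. These polynomials in $W$ are orthonormal for the semicircle law. Put $V=\frac1T(\sum_{t<T}U_t)^2$. Its norm is bounded in terms of $T$ alone.

Whp all but $o(n)$ nodes have a tree as their neighborhood of radius $2T$. In their rows, the entries of $V$ and $WV$ agree up to $o(1)$ with those computed on the $d$-regular tree. As $d\to\infty$, the off-diagonal entries on the tree are $O(d^{-1/2})$. The diagonal entries tend to the semicircle integrals, which are $1$ for $V$ and $2(1-1/T)$ for $WV$.

Set the exceptional rows and columns of $V$ to zero, and let $Y=V\otimes C(e/k)/(1+1/T)$. Take $x_i=e/k$ for all $i$. Given $\varepsilon$, for large $d$ we have $Y\in\mathcal Y(x,L(T),\varepsilon)$ and $\mathcal H(Y)\ge(1-3/T)(1-1/k)$. Apply Theorem 3.6, choosing first $T$ large and $\delta$ small, and then $d$ large. □

For $k=2$ the true minimum is $n\big(d/4-P_*\sqrt d/2+o(\sqrt d)\big)$, with $P_*\approx0.763$ [6]. Theorem 5.2 shows that every fixed level gives $1$ in place of $P_*$.

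## 6. Conclusion

For a fixed number of sets of proportional sizes, and independent weights with a fixed bounded law, the Lasserre bounds for GP converge to the value described by (1.1) when $n$ and then the level tend to infinity. This value is separated from the optimum. In particular, adding all inequalities on a bounded number of nodes to the relaxation of [24] cannot close the gap of order $n^{3/2}$. For equal sizes it does not change the leading term of that gap.

Two questions are not settled here. For unequal sizes, we have not decided whether some finite level attains $\Psi(p)$ exactly. We have also not tracked the dependence of $\varepsilon$ on $\ell$ in Theorem 3.1, which would give an explicit range of levels growing with $n$.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\bar m$, $p$ | the set sizes and their limiting proportions |
| $w_*$, $w_\ell$ | the optimum of GP and its level-$\ell$ bound |
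| $v_*$, $v_\ell$ | their normalized terms of order $n^{3/2}$ |
| $\tilde{\mathbb E}$ | a feasible linear functional |
| $\Delta$, $C(x)$ | the simplex, and $\operatorname{Diag}(x)-xx^T$ |
| $\mathcal G$, $\mathcal B$, $\Psi$ | the functionals of Section 1.2 |
| $W$, $\mathbf W$ | the centered and scaled weight matrix, and $W\otimes I_k$ |
| $\mathcal H$ | the normalized objective |
| $\nu_x$ | the empirical law of $x_1,\dots,x_n$ |
| $\mathcal Y(x,L,\varepsilon)$ | the covariances defined in Section 3.3 |
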